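# How Many Restarts Does Gradient Descent Need on Noiseless Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The running time of a restarted gradient algorithm depends on the probability $\sigma$ that one run finds the global minimum. This paper asks how small $\sigma$ can be when the model is fixed, the labels are generated without noise by the model itself, and every run starts close to the true parameter. We consider analytic models with a nonvanishing parameter gradient and at least three effective inputs. The answer is governed by the codimension $c$ of the model in an implicitly linear model. The infimum of $\sigma$ over input distributions is $1$ if $c=0$, at most $\frac12$ if $c=1$, and $0$ in every other case. The last case includes every fully connected neural network with a transcendental analytic activation, whatever its depth and width. The proof rests on a rigidity theorem, which also shows that a model with at least $j+2$ effective inputs and never more than $j$ spurious local minima has codimension at most $j$.

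## I. INTRODUCTION

The usual remedy for local minima is to run gradient descent from many random points and keep the best result. The congregational algorithms of [2], [3] do this online. Their analysis is in terms of the probability $\sigma$ of starting in the basin of the global minimum, and they need $1/\sigma$ starts on average. Blackmore, Williamson and Mareels [2] asked whether the costs that occur in learning have any special structure. They showed that essentially every cost occurs, using a model designed for the purpose. In practice the model is chosen first and only the data vary. It is therefore natural to ask which models can be trained with a number of restarts that is bounded independently of the data.

We study this question in a very favourable setting. The labels are produced exactly by a parameter $a^*$ of the model, and all runs start in a small ball around $a^*$. We show that a bounded number of restarts can suffice only for an implicitly linear model, or for a hypersurface in one. For any other model, and almost every $a^*$, the number of restarts needed to reach cost $\varepsilon$ grows at least like a power of $1/\varepsilon$ in the worst case.

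The closest earlier results concern particular architectures. A single sigmoid neuron can have exponentially many local minima, but has no spurious ones on noiseless data [1]. Spurious minima or valleys have been constructed for ReLU networks with Gaussian inputs [11], for two-layer networks [13], [16], and for deep networks with suitably chosen labels or locally affine activations [5], [6]. The existence of such minima does not make $\sigma$ small. Yehudai and Shamir [15] do obtain a small success probability, for a ReLU neuron that is inactive at initialisation. In the other direction, a start near $a^*$ is enough for many two-layer networks with Gaussian inputs [17]. Our results show that, for analytic activations, no such guarantee is uniform in the input distribution.

Several ideas are borrowed from classical geometry. The count of local minima is modelled on the fact that the degree of a nondegenerate projective variety exceeds its codimension, and on the method of projecting from a point of the variety [8]. Here no ambient projective space is given, and the main work is to construct it by induction. The base of the induction is a version of Cartan's axiom of planes. It is proved with a projective connection, as in the linearisation of webs [4].

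The problem is set up in Section III and the results are stated in Section IV. Section V states the rigidity theorem, whose proof is completed in the appendix. Section VI analyses the gradient flow, and Section VII treats neural networks and two extremal examples.

## II. NOTATION AND GEOMETRIC PRELIMINARIES

Functions are real analytic unless otherwise stated, and a *unit* is a function with no zeros. A nonzero analytic function on a connected manifold vanishes only on a null set. Hence linear independence at one point implies linear independence almost everywhere, and an identity on an open set holds everywhere. These facts are used without comment. The letters $C$ and $\nu$ denote positive constants whose values may change.

Three known results are needed.

**Theorem 1:**

1. ([14], [7]) Suppose a torsion-free analytic connection in dimension $r\ge3$ has curvature satisfying $\mathcal R(u,v)v\in\operatorname{span}\{u,v\}$ for all $u,v$. Then every point has analytic coordinates in which the geodesics are straight.
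2. ([12]) An analytic diffeomorphism between connected open subsets of $\mathbb{RP}^r$, $r\ge2$, which maps line segments to line segments is projective. By analyticity it is enough to check a nonempty open set of segments.
3. ([9]) Let $z$ be an analytic submersion with $z(a^*)=0$. The gradient flow of $\|z\|^2$ from a point $a$ near $a^*$ converges to a point $\pi(a)$ of $\{z=0\}$, and $\pi$ is $C^1$.

Result *1* is usually stated under the hypothesis that the projective Weyl tensor $W$ vanishes, so we check that this follows. The tensor $W$ is totally trace-free and satisfies the first Bianchi identity, and $W(u,v)w-\mathcal R(u,v)w\in\operatorname{span}\{u,v,w\}$. The map $u\mapsto W(u,v)v$ kills $v$ and is a scalar modulo $v$. Its trace is zero, so $W(u,v)v=\theta(u,v)v$ with $\theta$ bilinear. Taking the divergence in $v$ gives $(r+1)\theta=0$. Thus $W$ is alternating, and the Bianchi identity gives $W=0$.

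## III. THE NOISELESS LEARNING PROBLEM

A *model* is an analytic function $f(a,x)$ on a neighbourhood of $A\times X$, where $A\subset\mathbb R^m$ is open and connected and $X\subset\mathbb R^n$ is a closed ball. A true parameter $a^*$ and an input distribution $P$ on $X$ determine the cost and its gradient flow:

$$J(a)=\int_X\big(f(a,x)-f(a^*,x)\big)^2\,dP(x),\qquad \dot a(s)=-\nabla J(a(s)).\tag{1}$$

The initial point is drawn from a distribution $D$. Let $\sigma$ be the probability that the solution exists for all $s\ge0$ and $J(a(s))\to0$. A local minimum is *spurious* if $J>0$ there. The covector $\xi(a,x)=d_af(a,x)$ is called the *feature* of $x$, and is written $\xi(x)$ when $a$ is understood.

**Definition 2:** The *rank* $r$ of $f$ is the maximum over $a$ of $\dim\operatorname{span}\{\xi(a,x):x\in X\}$. The *number of effective inputs* $e$ is defined by

$$e+1=\max_{a,x}\ \dim\operatorname{span}\Big\{\xi,\frac{\partial\xi}{\partial x^1},\dots,\frac{\partial\xi}{\partial x^n}\Big\}.$$

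Thus $r$ counts the parameters that are not redundant, and $e\le\min\{n,r-1\}$ is the rank of the map from an input to the direction of its feature.

**Definition 3:** A *linearisation with $d$ terms* at an interior point $(a_0,x_0)$ is an identity

$$f(a,x)-y=u(a,x,y)\sum_{i=1}^d\Phi_i(a)\Psi_i(x,y),\tag{2}$$

valid near $(a_0,x_0,f(a_0,x_0))$, in which $u$ is a unit. The *codimension* $c$ of $f$ is the least value of $d-r-1$ over all linearisations at all points. If there are none then $c=\infty$.

Under (2), each example $(x,y)$ imposes one linear equation on $\Phi(a)$. The model is then an $r$-dimensional subset of a projective space of dimension $r+c$. Linear regression and ratios of linear models have $c=0$. So does a neuron $\varsigma(\langle a,x\rangle)$ with $\varsigma'>0$, for which the equation is $\langle a,x\rangle=\varsigma^{-1}(y)$.

## IV. MAIN RESULTS

**Assumptions:**

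*C1* The model has $e\ge2$ effective inputs.

*C2* The initial distribution $D$ has a bounded density and is supported in the ball $B(a^*,\rho)$.

**Theorem 4:** Assume *C1* and let $k=\min\{e,c+1\}$. For almost every $a^*\in A$ there exists $\rho>0$ such that the following hold for every $D$ satisfying *C2*.

*R1.* If $k=1$, and $\xi(a^*,x)\ne0$ for all $x\in X$, then $\sigma=1$ for every $P$.

*R2.* If $k\ge2$ then $\inf_P\sigma\le\frac12$.

*R3.* If $k\ge3$ then $\inf_P\sigma=0$. More precisely, there is a constant $C$ such that for every $\varepsilon>0$ some $P$ gives

$$\Pr\Big\{\inf_{s\ge0}J(a(s))<\varepsilon\Big\}\le C\varepsilon^{1/28}.$$

*R4.* For every neighbourhood of $a^*$ there is a $P$ for which $J$ has $k-1$ spurious local minima in that neighbourhood, all with different costs.

In *R2*, *R3* and *R4* the distribution $P$ can be supported on $r+1$ points.

**Corollary 5:** Let $f$ be a fully connected network with $n\ge3$ inputs, one or more hidden layers of any widths, biases in every layer, and an affine scalar output. Suppose the activation is analytic on $\mathbb R$ and is not an algebraic function. Then $k=n$. In particular *R3* holds, and $n-1$ spurious local minima can be placed arbitrarily close to almost any true parameter.

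The corollary covers tanh, the logistic function, softplus, GELU and the sine. It applies even to one hidden unit. A tanh neuron has $\sigma=1$ by *R1*, but once its output gain and offset are also trained, no bounded number of restarts is enough.

Section VII shows that the constant $\frac12$ in *R2* cannot be lowered, and that the count in *R4* is attained for every finite $c$.

## V. INTERPOLATION CURVES

This section introduces the quantity that links the codimension to the shape of $J$.

Call $a$ *regular* if its features span $r$ dimensions. Near such a point, take as coordinates the values of $f$ at $r$ inputs with independent features, together with $m-r$ others. The model does not depend on the last $m-r$ coordinates. Dropping them gives a *reduced* model, in which $m=r$.

**Definition 6:** Let $x_1,\dots,x_{r-1}$ have independent features at a regular point $a$. The reduced parameters that agree with $a$ on these inputs form, near $a$, an *interpolation curve* $\gamma(t)$ with $\gamma(0)=a$. Its *slope curve* is

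$$g(t)=\nabla_xf(\gamma(t),x_1)\in\mathbb R^n.$$

Let $\kappa$ be the largest dimension of the affine hull of a slope curve.

For almost every $(a,x_1,\dots,x_{r-1})$,

$$g'(0),\dots,g^{(\kappa)}(0)\ \text{ are linearly independent.}\tag{3}$$

Indeed (3) holds at some point of a curve that attains $\kappa$. Freeze $m-r$ of the original coordinates so that the others are reduced coordinates at that point. The cross product of the $r-1$ features in the remaining coordinates is a vector field, analytic on all of $A\times X^{r-1}$, whose orbits trace interpolation curves. Condition (3) is then the nonvanishing of an analytic minor. It follows that $r$, $e$ and $\kappa$ do not change when $f$ is restricted to smaller domains.

**Theorem 7:** Let $e\ge1$.

1. Every linearisation has at least $r+\kappa$ terms, and $\kappa\ge1$.
2. If $\kappa<e$, there is a linearisation with $r+\kappa$ terms at almost every $(a,x)$.
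3. If $\kappa=1<e$, then almost every $a$ has reduced coordinates in which the level sets of every $f(\cdot,x)$, $x\in X$, are locally hyperplanes wherever $\xi\ne0$.
4. Two linearisations at the same point, each with at most $r+e$ terms, satisfy $\langle\Phi',\Psi'\rangle=\alpha(a)\beta(x,y)\langle\Phi,\Psi\rangle$ for units $\alpha$ and $\beta$.

Result *2* is the central one. Together with result *1* it gives

$$\min\{e,c+1\}\le\kappa\le c+1.\tag{4}$$

## VI. CONVERGENCE ANALYSIS

The bad distributions use three levels of weight. Heavy weights on $r-1$ inputs pull the flow onto an interpolation curve. A light weight on one more input places traps along the curve. A still lighter weight makes these traps spurious.

Suppose $k\ge2$. By (4), $\kappa\ge k$. Almost every $a^*$ is regular and admits interior inputs $x_1,\dots,x_{r-1}$ satisfying (3). Choose $x_0$ whose feature is independent of theirs. Near $a^*$ use coordinates $(z,t,z')$, where

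$$z_i=f(a,x_i)-f(a^*,x_i)\quad(1\le i\le r-1),\qquad t=f(a,x_0)-f(a^*,x_0),$$

and $z'$ consists of the redundant coordinates. Fix a small compact box in this chart, centred at $a^*$. The interpolation curve is $z=0$.

Let $2\le j\le k$, and let $q(t)=\sum_{i=1}^jq_it^i$ be monic. By (3) there are vectors $\eta_1,\dots,\eta_j$ with $\langle\eta_i,g(t)-g(0)\rangle=t^i+O(t^{j+1})$. For small $w>0$ put

$$x_r=x_1+w^j\sum_{i=1}^jq_iw^{j-i}\eta_i,\qquad E(z,t)=f(a,x_r)-f(a^*,x_r).$$

The residual at $x_1$ vanishes along the curve. Taylor expansion in $x$ therefore gives

$$E_0(t):=E(0,t)=w^j\Big(w^jq(t/w)+O\big(|t|^{j+1}+w^j|t|\big)\Big).\tag{5}$$

Give the inputs $x_1,\dots,x_{r-1},x_r,x_0$ the weights $1,\dots,1,\delta,\delta^2$, where $0<\delta<1$. Up to a normalising factor between $1$ and $r+1$, which does not affect the orbits,

$$J=\|z\|^2+\delta E(z,t)^2+\delta^2t^2.\tag{6}$$

The constants below are independent of $w$ and $\delta$. The next lemma rules out a slow escape along the redundant coordinates.

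**Lemma 8:** Let $\rho$ be small, $\delta\le\rho$ and $a(0)\in B(a^*,\rho)$. While the gradient flow of (6) stays in the box, its length up to time $s$ is at most $C(\rho+|t(s)|)$.

*Proof:* Since $J$ decreases, $\|z\|\le C\rho$, and hence $\|\dot a\|\le C\rho$. With $N=dz$, the Hessian of $J$ is $2N^\top N+O(\rho)$. Differentiating (1) gives

$$\ddot z=-2NN^\top\dot z+O(\rho\|\dot a\|),\qquad \ddot t=O(\|\dot z\|+\rho\|\dot a\|).$$

The matrix $NN^\top$ is uniformly positive definite. Also $\|\dot a\|\le C(\|\dot z\|+|\dot t|)$, because $\dot a$ lies in the span of the gradients of $z$ and $t$. We may assume that $\dot a$ never vanishes.

Fix a small $\beta>0$ and take $\rho$ much smaller. Where $\|\dot z\|\ge\beta|\dot t|$ we have $\frac d{ds}\|\dot z\|\le-\nu\|\dot z\|$. Where equality holds we also have

$$\tfrac d{ds}\beta|\dot t|\ge-C(\beta+\rho)\|\dot z\|>-\nu\|\dot z\|.$$

So once $\|\dot z\|<\beta|\dot t|$, this inequality persists. Before that moment $\|\dot z\|$ decays exponentially, and the length travelled is $O(\rho)$. Afterwards $t$ is monotone and $\|\dot a\|\le C|\dot t|$. ■

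*Proof of Theorem 4:*

*R4.* Take $j=k$ and $q(t)=t(t-1)\cdots(t-k+1)$, and fix a small $w$. By (5), $E_0$ has zeros $0<t_1<\dots<t_{k-1}$ with $t_i$ near $iw$. Enclose each point $(0,t_i)$ in a small closed ball in $(z,t)$-space that contains no other zero of $\|z\|^2+E^2$. On its boundary $J$ is at least a fixed multiple of $\delta$, while at its centre $J=\delta^2t_i^2$. For small $\delta$ there is thus an interior minimiser. It tends to the centre as $\delta\to0$, so its cost is $\delta^2(t_i^2+o(1))$.

*R3.* Take $j=3$, $q(t)=t^3-t$ and $\delta=w^{4j+1}$. Fix a small $\tau>0$ and then a much smaller $\rho$. By Lemma 8, an orbit cannot leave the box while $|t|\le\tau$. By (5), for small $w$ the function $E_0$ has a zero in each of $(w/2,2w)$ and $(-2w,-w/2)$, and

$$E_0(\pm w/2)^2\ge\nu w^{4j},\qquad E_0(\pm\tau)^2-\max_{|t|\le\tau/2}E_0(t)^2\ge\nu w^{2j}.\tag{7}$$

Let $\theta(a)=t(\pi(a))$, with $\pi$ as in Theorem 1. This function is $C^1$ and equals $t$ on $\{z=0\}$. So $d\theta\ne0$ on $B(a^*,\rho)$, and *C2* gives

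$$\Pr\{|\theta(a(0))|\le3w\}\le Cw.\tag{8}$$

Along the flow of (6), $\frac d{ds}\|z\|^2\le-2\nu\|z\|^2+C\delta^2$. Hence both $\|z\|$ and $\|\dot a\|$ are at most $C(\rho e^{-\nu s}+\delta)$. Up to the time $s_\delta=\nu^{-1}\log(1/\delta)$ the orbit therefore stays within $C\rho$ of $a^*$, where $|t|<\tau/2$. Since $\theta$ is constant along the flow of $\|z\|^2$, it changes at rate $O(\delta)$ along the flow of (6). Also $\theta-t=O(\|z\|)$. Thus

$$t(s_\delta)=\theta(a(0))+O(\delta\log(1/\delta)).$$

After time $s_\delta$ we have $\|z\|\le C\delta$, so $J=\delta E_0(t)^2+O(\delta^2)$. As $J$ decreases, $E_0(t(s))^2$ can never again rise by more than $C\delta$.

Suppose $\theta(a(0))>3w$, so that $2w<t(s_\delta)<\tau/2$. By (7), $t$ cannot reach $\tau$. Nor can it reach $w/2$, because it would first cross a zero of $E_0$, after which $E_0^2$ would have to rise by $\nu w^{4j}>C\delta$. The orbit thus stays in the box for ever with $t>w/2$, and

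$$J\ge\delta^2w^2/4=w^{28}/4.$$

The case $\theta(a(0))<-3w$ is the same. The result follows from (8) on taking $w$ to be a suitable multiple of $\varepsilon^{1/28}$.

*R2.* Repeat the argument with $j=2$. The choice $q=t^2-t$ traps every orbit with $\theta(a(0))>3w$, and $q=t^2+t$ traps every orbit with $\theta(a(0))<-3w$. One of these gives $\sigma\le\frac12+Cw$.

*R1.* Here $c=0$, so $\kappa=1$ by (4). Let $z\in\mathbb R^r$ now denote the coordinates in result *3* of Theorem 7, normalised affinely so that $z=0$ and $dz\,dz^\top=I$ at $a^*$. Let $\ell_x\ne0$ be the linear part of the residual at $x$. The residual vanishes on $\ker\ell_x$, so it equals $\alpha(z,x)\ell_x(z)$. By compactness of $X$, $\alpha=1+O(\|z\|)$ and $\nabla_z\alpha=O(1)$ uniformly. Hence, uniformly in $P$,

$$\langle\nabla_zJ,\zeta\rangle=2\,\mathbb E[\alpha^2\ell_x(z)\ell_x(\zeta)]+O(\|\zeta\|J).\tag{9}$$

Suppose $\|z\|\le3\rho$ and $J>0$, with $\rho$ so small that $\frac12\le\alpha^2\le2$. Taking $\zeta=z$ gives $\langle\nabla_zJ,z\rangle\ge J$.

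Next let $\lambda_i$ be the eigenvalues of the quadratic form $\mathbb E[\ell_x^2]$. Let $\zeta$ be the projection of $z$ onto the eigenspaces with $\lambda_i\ge J/(144\rho^2)$. Then $\mathbb E[\alpha^2\ell_x(z-\zeta)^2]\le J/8$, so (9) and the Schwarz inequality give $\langle\nabla_zJ,\zeta\rangle\ge J$. If $\lambda$ is the least eigenvalue retained then $\lambda\|\zeta\|^2\le2J$, whence $\|\nabla_zJ\|\ge(\lambda J/2)^{1/2}$. The length of the orbit while $\|z\|\le3\rho$ is therefore at most

$$\int\frac{dJ}{\|\nabla J\|}\le C\sum_{\lambda_i>0}\int_0^{144\rho^2\lambda_i}\frac{dJ}{\sqrt{\lambda_iJ}}\le C\rho .$$

So the orbit stays within $C\rho$ of $a^*$, where $\dot z=-(I+O(\rho))\nabla_zJ$. Since $\langle\nabla_zJ,z\rangle\ge0$, the total increase of $\|z\|$ is $O(\rho^2)$. As $\|z(0)\|\le2\rho$, the value $3\rho$ is never reached. Finally $\|\nabla_zJ\|\ge J/(3\rho)$ forces $J\to0$. ■

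## VII. NEURAL NETWORKS AND EXTREMAL EXAMPLES

The proof of Corollary 5 rests on one feature of the architecture: the set of graphs of the functions it computes is closed under translation and dilation.

*Proof of Corollary 5:* Let $\psi$ be the derivative of $f$ with respect to the bias of a unit in the first layer. The components of $\xi$ include $\psi,\psi x^1,\dots,\psi x^n$, so $e=n$. It suffices to show that $c\le n-1$ is impossible.

Suppose there is a linearisation with $d\le r+n$ terms. After removing redundant terms, the $\Phi_i$ are linearly independent and so are the $\Psi_i$. Write $p=(x,y)$. The maps $\omega(p)=\lambda p+\tau$, with $\lambda>0$ and $\tau\in\mathbb R^{n+1}$, act analytically on the parameters of the first and last layers, so that the graph of $f(\omega a,\cdot)$ is the image under $\omega$ of the graph of $f(a,\cdot)$.

For $\omega$ near the identity, the pair $\Phi(\omega a),\Psi(\omega p)$ is a second linearisation. By result *4* of Theorem 7, $\Phi(\omega a)$ is proportional to $M_\omega\Phi(a)$ for an invertible matrix $M_\omega$. The image of $\Phi$ contains a projective frame, so $\omega\mapsto M_\omega$ is a well defined analytic local homomorphism into $PGL(d)$.

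Let $L$ be the trace-free generator of a one-parameter group of translations. The dilations conjugate $L$ to $\lambda L$ for all $\lambda$ near $1$, so $L$ is nilpotent. Thus translation by $\tau$ is represented by a matrix $M_\tau$ that is polynomial in $\tau$ of degree less than $d$. Let $p_0$ be the base example. Locally, $p_0-\tau$ lies on the graph of $f(a,\cdot)$ if and only if

$$\langle M_\tau\Phi(a),\Psi(p_0)\rangle=0.$$

This is a nontrivial polynomial equation in $\tau$.

The monomials of degree less than $d$ in $(x,f(a,x))$ are therefore linearly dependent functions of $x$. This holds for an open set of $a$, hence for all $a$, and hence for all pointwise limits of network functions. If $\varsigma$ is the activation, then $\varsigma(x^1)$ is such a limit. To see this, use one unit in each layer, and let each unit after the first approximate the identity by a difference quotient of $\varsigma$. So $\varsigma$ is algebraic, a contradiction. ■

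**Lemma 9:** For every finite $c\ge0$ there is a model of codimension $c$, with $k=c+1$, whose spurious local minima never have more than $c$ different costs.

*Proof:* Take $m\ge c+3$, $a=(t,a')$, and

$$f=\sum_{i=1}^{c+1}t^ix^i+\langle a',x'\rangle,$$

where $x^1,\dots,x^{c+1}$ and $x'$ are the input coordinates. Then $r=m$ and $e=m-1$. The formula is itself a linearisation with $r+c+1$ terms. The slope curves have components $t,\dots,t^{c+1}$, so $\kappa\ge c+1$ and the codimension is exactly $c$.

For fixed $t$ the cost is a convex quadratic in $a'$. Minimising over $a'$ leaves a nonnegative polynomial in $t$ of degree at most $2c+2$, and every local minimum of $J$ gives a local minimum of this polynomial. It has at most $c+1$ locally minimal values, and one of them is zero. ■

**Lemma 10:** The model $f=\langle a,x'\rangle+x^0\|a\|^2$ on $A=\mathbb R^m$, $m\ge3$, has $c=1$. If $D$ is uniform on a ball centred at $a^*$, then $\sigma\ge\frac12$ for every $P$.

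*Proof:* Clearly $c\le1$. The slope curves lie on a paraboloid that contains no line, so $\kappa\ge2$ and $c=1$.

The rest follows the standard analysis of the trust region subproblem [10]. Either $J$ is a convex quadratic, or after a translation

$$J=\alpha\|z\|^4+z^\top Mz+\langle\ell,z\rangle+\text{const},\qquad\alpha>0.$$

Let $z_1$ be the coordinate along an eigenvector for the least eigenvalue $M_1$ of $M$. Comparing $a^*$ with its reflection shows that we can choose the sign so that $\ell_1\le0$ and $z_1(a^*)\ge0$. Since

$$\dot z_1=-(4\alpha\|z\|^2+2M_1)z_1-\ell_1,$$

the half-space $z_1>0$ is invariant. An orbit in it is bounded, and so converges to a critical point $\bar z$ by Łojasiewicz's theorem. We must have $2\alpha\|\bar z\|^2+M_1\ge0$, since otherwise $z_1$ would eventually grow exponentially. Then

$$J(z)-J(\bar z)=\alpha(\|z\|^2-\|\bar z\|^2)^2+(z-\bar z)^\top(M+2\alpha\|\bar z\|^2I)(z-\bar z)\ge0,$$

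so $\bar z$ is a global minimum. The half-space contains at least half of the ball. ■

## VIII. CONCLUSIONS

For a fixed analytic model, neither noiseless labels nor a start close to the true parameter keeps the basin of the global minimum from being arbitrarily small. With three or more effective inputs, the only possible exceptions are the implicitly linear models and the hypersurfaces in them. A bound on the expected number of restarts for a neural network must therefore make assumptions about the input distribution, even in this setting.

The results have limits. The distributions constructed have very unequal weights, and the exponent $1/28$ has not been optimised. The analysis does not cover initial distributions spread far from $a^*$, or activations that are not analytic. When $c=1$ we have a sharp upper bound on $\inf_P\sigma$, but not its value for each model.

## APPENDIX

### I. PROOF OF THE RIGIDITY THEOREM

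The arguments are local, near a point where $\xi\ne0$. For an example $p=(x,y)$ let $H_p=\{a:f(a,x)=y\}$, and for a parameter $a$ let $G_a$ be the graph of $f(a,\cdot)$. A *pair* is an $(a,p)$ with $a\in H_p$, and a *triple* is an $(a,b,p)$ with $a,b\in H_p$. Locally the pairs and the triples form connected analytic manifolds.

Write $F(x)=d_a^2f(a,x)$. An interpolation curve with velocity $v$ and acceleration $S$ satisfies

$$\xi(x_i)v=0,\qquad F(x_i)[v,v]+\xi(x_i)S=0.\tag{10}$$

These equations determine $S$ modulo $v$. With $v$ and $S$ held fixed, and the gradients evaluated at $x_1$,

$$g'=\nabla_x(\xi v),\qquad g''=\nabla_x(F[v,v]+\xi S).\tag{11}$$

We begin with two general position results. The second is a local form of Bertini's theorem.

**Lemma 11:** In a reduced model, the following hold for almost every $(a,x_1,\dots,x_{r-1})$. If $e\ge1$, then $\nabla_x(\xi v)\ne0$ at every $x_i$. If $e\ge2$ and $i\ne j$, then $u\mapsto\nabla_x(\xi u)(x_i)$ is injective on the plane $\Pi_j=\bigcap_{l\ne j}\ker\xi(x_l)$.

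*Proof:* The second claim says that $\xi(x_i)$, its first derivatives, and the $r-3$ features $\xi(x_l)$ with $l\ne i,j$ span $r$ dimensions. Choose a regular $a$ and an input $x_i$ at which the first two groups span at least three dimensions. The other inputs can then be chosen to complete the span. So the claim holds somewhere, and hence almost everywhere. The first claim is proved in the same way, with $r-2$ other inputs. ■

**Lemma 12:** Let $T$ be a finite-dimensional space of analytic functions whose evaluation map into $\mathbb P(T^*)$ has rank at least $2$ at some point. Let $\phi_0\in T$ vanish there, with $d\phi_0\ne0$. Fix a small box in which $Z_\phi=\{\phi=0\}$ is a connected graph for all $\phi\in T$ near $\phi_0$. For almost every such $\phi$, the only members of $T$ that vanish on $Z_\phi$ are the multiples of $\phi$.

*Proof:* Let $T_j(\phi)$ consist of the members of $T$ divisible by $\phi^j$. It is defined by linear equations depending analytically on $\phi$. So for almost every $\phi$, each $T_j$ has locally constant dimension and varies analytically.

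Take $\lambda\phi^j\in T_j(\phi)$ and extend it analytically to nearby $\phi$. Differentiate with respect to $\phi$ in the directions $u_1,\dots,u_j\in T$, and restrict to $Z=Z_\phi$. This gives $\lambda u_1\cdots u_j\in T|_Z$. Thus multiplication by $\lambda u_1\cdots u_{j-1}$ preserves $T|_Z$. By the Cayley–Hamilton theorem this function is constant on $Z$.

The rank assumption gives $\dim T|_Z\ge2$. For $j\ge2$ it follows that $\lambda=0$ on $Z$, so $T_2=T_3=\dots=\{0\}$. For $j=1$ it follows that $\lambda$ has a constant value $\lambda_0$ on $Z$. Then $\lambda\phi-\lambda_0\phi\in T_2=\{0\}$. ■

*Proof of result 1 of Theorem 7:* Lemma 11 gives $\kappa\ge1$. Take data satisfying (3) in the domain of the linearisation, and let $p_i$ be the corresponding examples. The vectors $\Psi(p_i)$ are independent because the features are. So $\Phi(\gamma(t))$ lies in a fixed subspace of dimension $d-r+1$. Differentiating (2) in $p$ gives

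$$(g(t),-1)=u\,\langle\Phi(\gamma(t)),d_p\Psi(p_1)\rangle.$$

The vectors on the left span $\kappa+1$ dimensions, so $\kappa+1\le d-r+1$. ■

*Proof of result 3 of Theorem 7:* Work in the reduced model, near data satisfying Lemma 11. Note that $r\ge3$. For $(a,v)$ near their reference values, let $Z_i$ be the hypersurface $\{\xi v=0\}$ near $x_i$. A choice of one input from each $Z_i$ gives an interpolation curve with velocity $v$.

If only the $j$th input is changed, then by (10) the acceleration changes by a vector $u\in\Pi_j$. Since $\kappa=1$, (11) shows that $\nabla_x(\xi u)$ is a multiple of $\nabla_x(\xi v)$ at each of the other inputs. By Lemma 11, $u$ is a multiple of $v$. Hence there is an analytic $S(a,v)$ such that

$$F(x)[v,v]+\xi(x)S(a,v)=0\quad\text{for all }x\in Z_1\cup\dots\cup Z_{r-1}.\tag{12}$$

We next show that $S$ is quadratic in $v$, modulo $v$. Choose linear coordinates in which $v=(1,q)$ with $q\in\mathbb R^{r-1}$ small, and normalise $S=(0,\varphi(q))$. By Lemma 11 and the implicit function theorem, every plane $\Pi$ near $\Pi_j$ is the common kernel of the features of $r-2$ inputs near the $x_i$, $i\ne j$. Take $\Pi$ to be spanned by $(1,q)$ and $(0,u)$. Apply (12) at these inputs with $v=(1,q+\tau u)$, and differentiate three times in $\tau$. This gives $(0,d^3\varphi[u,u,u])\in\Pi$, that is,

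$$d^3\varphi[u,u,u]\in\mathbb Ru.$$

This holds for an open set of $u$, and so for all $u$.

Differentiating in $q$ gives $d^4\varphi[u,u,u,u']\in\mathbb Ru$. In particular $d^4\varphi[u,u,u,u]=\chi(u)u$ for a scalar function $\chi$. Differentiating this in $u$ gives $\chi(u)u'\in\mathbb Ru$ for all $u'$. As $r-1\ge2$, we get $\chi=0$. So $\varphi$ is a polynomial of degree at most three whose cubic part is parallel to $q$, and hence equals $Q(q)q$ for a quadratic form $Q$. Then $S-Q(q)v$ has degree at most two in $q$. It can therefore be written $\Gamma_a(v,v)$, with $\Gamma_a$ symmetric, bilinear and analytic in $a$.

By (12), $F(x)[v,v]+\xi(x)\Gamma_a(v,v)=0$ whenever $\xi(x)v=0$ and $(x,v)$ is near the reference values. By analyticity the same holds for every $x\in X$ with $\xi(x)\ne0$ and every $v\in\ker\xi(x)$. Thus every $H_p$ is totally geodesic for the torsion-free connection with geodesics $\ddot a=\Gamma_a(\dot a,\dot a)$.

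The tangent spaces of a totally geodesic submanifold are preserved by the curvature. Every plane near $\Pi_j$ is an intersection of such tangent spaces. So $\mathcal R(u,v)v\in\operatorname{span}\{u,v\}$ for an open set of $(u,v)$, and hence for all $(u,v)$. Result *1* of Theorem 1 now supplies the coordinates. ■

The remaining two results are proved by induction, using the following construction.

**Definition 13:** Let $(a,b,p)$ be a triple at which $\nabla_xf(a,x)\ne\nabla_xf(b,x)$. Near $(a,x)$, solve the equation $f(a,x)=f(b,x)$ for one coordinate of $x$. This expresses that coordinate as a model $f_b$ with parameter $a$ and $n-1$ inputs, called the *section* of $f$ by $b$.

If $e\ge1$, sections exist at almost every triple, by Lemma 11. The examples of $f_b$ are the points $p\in G_b$, with the same hypersurfaces $H_p$. Its features are proportional to those of $f$. Only one input direction is lost, so $e_b\ge e-1$ at almost every triple. Implicit differentiation gives

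$$(\nabla f_b,-1)\ \text{ is proportional to }\ \nabla_xf(a,x)-\nabla_xf(b,x).\tag{13}$$

**Lemma 14:** Let $f$ be reduced, with $e\ge2$. At almost every triple, $r_b+\kappa_b\ge r+\kappa-1$. If $\kappa\ge2$, then $r_b=r$ and $\kappa_b=\kappa-1$ at almost every triple.

*Proof:* The Taylor coefficients of $f_b$ are meromorphic functions on the manifold of triples. An upper bound on $r_b$, or on $\kappa_b$ when $r_b=r$, amounts to the vanishing of certain polynomials in these coefficients. It is therefore enough to find one open set of triples with the required values.

Apply Lemma 12 to the functions $\xi(a,\cdot)v$. It gives $(a,v)$ and a box in which $Z=\{\xi v=0\}$ is a connected graph containing $r-1$ inputs $x_i$ with independent features. These properties persist when $(a,v)$ is perturbed. For $b=a+\epsilon v$,

$$\epsilon^{-1}\big(f(b,x)-f(a,x)\big)=\xi v+\tfrac\epsilon2F[v,v]+O(\epsilon^2).\tag{14}$$

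For small $\epsilon$ the zero set $Z_b$ of (14) is a graph close to $Z$, so $r_b\ge r-1$. Also $\kappa_b\ge1$, since $e_b\ge1$. This settles the case $\kappa=1$.

Now let $\kappa\ge2$. Suppose that, for all nearby $(a,v)$, there were a vector $S$ with $F[v,v]+\xi S=0$ on $Z$. By (10) and (11), both $g'$ and $g''$ would be normal to $Z$ for an open set of data, contrary to (3). So we may choose $(a,v)$ such that $F[v,v]$ is not a linear combination of the components of $\xi$ on $Z$. This property is open, so we may also assume that the $x_i$ satisfy (3).

On $Z_b$, equation (14) gives $\xi v/\epsilon=-\frac12F[v,v]+O(\epsilon)$. For small $\epsilon$ this function is independent of the $r-1$ components of $\xi$ in directions complementary to $v$. Thus $r_b=r$.

Finally, take inputs on $Z_b$ near the $x_i$. By the implicit function theorem, the parameters that agree with $a$ on these inputs form a single arc in a neighbourhood independent of $\epsilon$. For small $\epsilon$ this arc contains $b$. Its slope curve has a $\kappa$-dimensional affine hull, which contains the slope of $b$. Along the arc, the differences in (13) therefore span a linear space of dimension $\kappa$. The slope curve of $f_b$ then has affine dimension $\kappa-1$. This holds for an open set of data of $f_b$, so $\kappa_b=\kappa-1$.

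Varying $a$, $v$, $\epsilon$ and the base input in $Z_b$ gives an open set of triples. ■

Given a linearisation, put $h_p=\langle\Phi,\Psi(p)\rangle$. This function of $a$ vanishes simply on $H_p$. Let $V$ be the span of the $h_p$. We may take the $\Phi_i$ to be a basis of $V$, and then the $\Psi_i$ are independent as well. The *defect* of $V$ is the dimension, at a generic $a$, of

$$\{h\in V:h(a)=0,\ dh(a)=0\}.$$

The values $(h(a),dh(a))$ span at least $r+1$ dimensions, so the defect is at most $\dim V-r-1$. Result *4* of Theorem 7 is therefore contained in the next lemma, in which the model need not be reduced.

**Lemma 15:** If two linearisations at the same point both have defect at most $e-1$, then $h'_p(a)=\alpha(a)\beta(p)h_p(a)$.

*Proof:* Let $\lambda=h'/h$, which is a unit. We must show that $d_ad_p\log|\lambda|=0$. We use induction on the larger defect.

Suppose both defects are zero. Then the projective map $[\Phi]$ is generically a submersion. The map $[\Psi]$ has rank at least $e+1\ge2$, because the direction of $(h_p(a),dh_p(a))$ has rank $e$ along $G_a$ and $h_p(a)$ vanishes simply on $G_a$. Up to scale, the functions $\langle\Phi(a),\Psi\rangle$ fill an open subset of the span of the $\Psi_i$, so Lemma 12 applies to them. It shows that for almost every $a$ the functions $h_p$, $p\in G_a$, span $\{h\in V:h(a)=0\}$. Hence $\dim V=r+1$, and $[\Phi]$ is generically a system of reduced coordinates. The same is true of $[\Phi']$.

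In both systems the $H_p$ are hyperplanes, so interpolation curves are lines. By Lemma 11 and the implicit function theorem, every line near a generic interpolation curve is again an interpolation curve. By result *2* of Theorem 1 the change of coordinates is projective, so $V'=\alpha V$. Then $h'_p/\alpha$ and $h_p$ define the same hyperplane, and are proportional.

Now suppose the larger defect is positive, so that $e\ge2$. Both linearisations restrict to each section $f_b$. The restricted space lies in $\{h\in V:h(b)=0\}$, and for almost every $b$ this lowers a positive defect by at least one. Since $e_b\ge e-1$, the inductive hypothesis applies at almost every triple. It shows that $d_ad_p\log|\lambda|$ vanishes on the tangent hyperplane of $G_b$ at $p$, for all $a$. By Lemma 11 these hyperplanes do not all coincide as $b$ ranges over $H_p$. They therefore span, and the result follows. ■

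*Proof of result 2 of Theorem 7:* We may assume that $f$ is reduced, and we use induction on $\kappa$. If $\kappa=1$, use the coordinates $z$ of result *3*. Then $H_p$ is the zero set of an affine function of $z$ depending analytically on $p$, which gives a linearisation with $r+1$ terms.

Let $2\le\kappa<e$ and $d=r+\kappa$. The plan is to linearise the sections and then fit their spaces together.

*Step 1: choice of a base pair.* By Lemma 14, at almost every triple the section is reduced and has $\kappa_b=\kappa-1<e_b$. By induction it has a linearisation with $d-1$ terms at almost every one of its pairs. The triples at which such a linearisation exists form a countable union of closed sets, by Montel's theorem, so Fubini's theorem applies. Lemma 14 may also be applied to each section.

We conclude that almost every pair $(a,p)$ attains $e$ and has the following properties for almost every $b\in H_p$.

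(i) The section $f_b$ has a linearisation at $(a,p)$ whose space $V_b$ has dimension at most $d-1$ and defect at most $\kappa-2$.

(ii) For almost every $b'\in H_p$ sufficiently near $a$, the section of $f_b$ by $b'$ exists at $(a,p)$. It has at least $e-2$ effective inputs, and its rank and its value of $\kappa$ sum to at least $d-2$.

Fix such a pair, and regard each $V_b$ as a space of germs at $a$. Multiply $V_b$ by a unit so that its member $h_p$ equals $f(\cdot,x)-y$, where $p=(x,y)$.

*Step 2: overlaps.* Let $b$ and $b'$ satisfy (i), with $b'$ as in (ii). The section of $f_b$ by $b'$ has the examples $G_b\cap G_{b'}$, and it inherits one linearisation from $V_b$ and one from $V_{b'}$. Both have defect at most $\kappa-2\le(e-2)-1$, so Lemma 15 applies. The normalisation at $p$ makes the factor $\alpha$ constant.

The two inherited spaces are therefore one and the same subspace $V_{bb'}\subset V_b\cap V_{b'}$. By (ii) and result *1*, its dimension is at least $d-2$. Its members vanish at $b'$, whereas not all members of $V_b$ do. Hence $\dim V_b=d-1$ and

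$$V_{bb'}=\{h\in V_b:h(b')=0\}.\tag{15}$$

*Step 3: a common space.* We claim that one space $V$ of dimension at most $d$ contains $V_b$ for almost every $b\in H_p$ near $a$. Fix $b_1$. If $V_b=V_{b_1}$ for almost every $b$ near $a$, there is nothing to prove. Otherwise choose $b_2$ as in Step 2 with $V_{b_2}\ne V_{b_1}$, and put $V=V_{b_1}+V_{b_2}$. Then $\dim V\le d$ and $V_{b_1}\cap V_{b_2}=V_{b_1b_2}$.

The projective map defined by $V_{b_1}$ is not constant on $H_p$, since the slope of $f_{b_1}$ is not. So by (15), almost every $b\in H_p$ near $a$ has $V_{b_1b}\ne V_{b_1b_2}$. Suppose $V_b\not\subset V$ for such a $b$. Then $V_b\cap V$ has dimension at most $d-2$, and it contains both $V_{b_1b}$ and $V_{b_2b}$. These two spaces must be equal, so

$$V_{b_1b}\subset V_{b_1}\cap V_{b_2}=V_{b_1b_2}.$$

This contradiction proves the claim.

*Step 4: extension to all examples.* Consider the examples $p'$ near $p$ for which some nonzero member of $V$ vanishes on $H_{p'}$. They form the common zero set of a family of analytic determinants. By Step 3 this set contains the germ of $G_b$ at $p$ for almost every $b\in H_p$ near $a$. These germs have infinitely many different tangent hyperplanes. The leading homogeneous term of a nonzero analytic function cannot vanish on all of them. So the determinants vanish identically, and the set contains every $p'$ near $p$.

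Near almost every $p'=(x',y')$ we can therefore choose a nonzero $h_{p'}\in V$ that vanishes on $H_{p'}$ and depends analytically on $p'$. Write

$$h_{p'}(a')=\lambda(a',p')\big(f(a',x')-y'\big)^j$$

with $j\ge1$ maximal, so that $\lambda\ne0$ at almost every pair. Differentiating $j-1$ times in $y'$ gives another family of members of $V$. Near each pair with $\lambda\ne0$, this family is a unit times $f(a',x')-y'$. Expanding it in a basis of $V$ gives (2) with at most $d$ terms.

This holds at almost every pair in a neighbourhood of almost every pair, and hence almost everywhere. ■
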